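# Learning with Kernelized Dictionaries: Each Landmark Buys Exactly One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernelized dictionary builds its features from the sample itself, using a kernel that may be indefinite. This paper determines what that freedom is worth when the marginal distribution is unknown. A dictionary has order $k$ if each feature is built from $k$ sample points. Thus random features have order zero and the kernelized elastic net has order one. We show that for every class of VC dimension $d$, the elastic net over a dictionary of order $d$ learns the convex hull of the class under all distributions. In general, no smaller order has the approximation property behind this result. For classes of Littlestone dimension $d$ and ample classes of VC dimension $d$, order $d-1$ suffices, at a cost at most polylogarithmic in the domain size $N$. Order $d-2$ can fail for every kernel and every algorithm. In particular, kernel expansions on the sample learn every class of Littlestone dimension two from a number of examples independent of $N$, although fixed feature maps may need about $\sqrt N$ features. In dimension three, the worst-case sample complexity of kernel expansions is $\sqrt N$ up to logarithmic factors.

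**Keywords:** kernelized dictionary, elastic net, indefinite kernels, distribution-free learning, VC dimension, Littlestone dimension, sign rank

## 1. Introduction and Motivation

Most kernel methods return a linear combination of the functions $\mathcal K(x_i,\cdot)$ centred at the training inputs. Coefficient-based methods start from this kernelized dictionary and penalize the coefficients directly, so the kernel need not be positive semidefinite. Feng et al. (2016), who proposed kernelized elastic net regularization (KENReg), list this freedom first among the advantages of the approach. They analyze an indefinite kernel through a proxy Mercer kernel, obtained by integrating against the marginal distribution, and they assume that the proxy approximates the target well. Since the proxy changes with the marginal, a basic question remains: what can a kernel learn if it has to be chosen before the marginal is known?

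The classical limitations of kernel methods do not answer this question. Ben-David et al. (2002) and Alon et al. (2016) found classes of bounded VC dimension that embed into halfspaces only in a dimension polynomial in the domain size. These results concern feature maps that are fixed in advance. A kernelized dictionary is a feature map that moves with the marginal, and we shall see that it can overcome such limitations.

We first fix the setting. Let $\mathcal X$ be a countable set, and write $N=|\mathcal X|$ when it is finite. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from an arbitrary distribution $\rho$ on $\mathcal X\times[-1,1]$. The least squares risk and its empirical version are $\mathcal E$ and $\mathcal E_{\mathbf z}$, and $\bar f$ is the function $f$ clipped to $[-1,1]$. For a nonempty class $\mathcal C\subset\{-1,1\}^{\mathcal X}$, we compete with its absolutely convex hull $\operatorname{aco}(\mathcal C)$. We write $[m]=\{1,\dots,m\}$. Constants hidden in $\lesssim$ depend only on the integers $k$ and $d$ below.

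A *kernel of order $k$* is a real measurable function $\mathcal K(u,r;x)$ of $k$ *landmarks* $u\in\mathcal X^k$, a *seed* $r$ with a fixed law $\pi$, and an input $x\in\mathcal X$. Its dictionary consists of the atoms

$$\phi_I=\mathcal K(x_I,r_I;\cdot),\qquad I=(i_1,\dots,i_k)\in[m]^k,\quad x_I=(x_{i_1},\dots,x_{i_k}), \tag{1}$$

where the seeds $r_I\sim\pi$ are independent of each other and of the sample. For $k=0$ we take $m$ atoms without landmarks. The number of atoms is thus $M=m^{\max\{k,1\}}$. With $f_{\boldsymbol\alpha}=\sum_I\alpha_I\phi_I$, the estimator is

$$\text{(KENReg)}\qquad \boldsymbol\alpha_{\mathbf z}=\arg\min_{\boldsymbol\alpha}\ \mathcal E_{\mathbf z}(f_{\boldsymbol\alpha})+\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\alpha\|_2^2,\qquad f_{\mathbf z}=f_{\boldsymbol\alpha_{\mathbf z}}. \tag{2}$$

For $k=1$ and a constant seed, this is the model of Feng et al. (2016). More generally, a *kernel machine of order $k$* is any algorithm whose output lies in the span of (1). Our upper bounds are attained by KENReg, and our sample complexity lower bounds hold for all kernel machines.

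Section 2 introduces the approximation property and the dimensions that govern it. Section 3 constructs the kernels. Section 4 gives the generalization bounds and the lower bounds, whose proofs are in the appendices. Section 5 compares the results with earlier work, and Section 6 concludes.

## 2. Kernelized Dictionaries: Order, and Representation

### 2.1 Learning with Dictionaries of Order $k$

The first few orders correspond to familiar models.

- Order zero is the random feature model (Rahimi and Recht, 2008). It approximates the functions of bounded norm in a fixed reproducing kernel Hilbert space.
- Order one contains support vector machines, kernel ridge regression, the kernelized Lasso, and learning with similarity functions (Balcan et al., 2008a).
- Order two contains features built from pairs of landmarks (Kar and Jain, 2011).

Seeds let one landmark supply different features. For $k=1$ they can be removed at a polynomial cost, as Proposition 8 shows.

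### 2.2 On the Representation of a Class

For a probability measure $\mu$ on $\mathcal X$, define $L_\mu:L^2(\mu^k\times\pi)\to L^2(\mu)$ and its adjoint by

$$L_\mu g(x)=\iint g(u,r)\,\mathcal K(u,r;x)\,d\mu^k(u)\,d\pi(r),\qquad L_\mu^*\psi(u,r)=\int\mathcal K(u,r;x)\,\psi(x)\,d\mu(x).$$

For $k=1$ and no seeds, $L_\mu L_\mu^*$ is the integral operator of the proxy kernel. The next definition asks the proxy to approximate the class under all marginals at once.

**Definition 1** *A kernel $(B,\varepsilon)$-represents $\mathcal C$ if $|\mathcal K|\le1$ and, for every finitely supported $\mu$ and every $c\in\mathcal C$, there is $g$ with*

$$\|g\|_{L^2(\mu^k\times\pi)}\le B,\qquad \|L_\mu g-c\|_{L^2(\mu)}\le\varepsilon .$$

By linearity, the same property then holds for every $f\in\operatorname{aco}(\mathcal C)$.

The *VC dimension* of a class is the largest size of a set that it shatters. The *Littlestone dimension* is the largest depth of a complete binary tree that it shatters. It equals the optimal online mistake bound and is at least the VC dimension (Littlestone, 1988). A class on a finite set is *ample* if it has as many members as shattered sets. Ample classes include the maximum classes, which attain the Sauer–Shelah bound.

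## 3. Approximation Ability of Kernelized Dictionaries

Our first result identifies the VC dimension as the order needed in the worst case. Let $\mathcal P_d$ be the class of functions $c_p$ on $\mathbb Z^2$ with $c_p(w,t)=1$ exactly when $t>p(w)$, where $p$ is an integer polynomial of degree less than $d$. Its VC dimension is at most $d$ (Dudley, 1978), and $\mathcal P_2$ consists of halfplanes.

**Theorem 2** *Let $d\ge1$.*

*(i) If $\mathcal C$ has VC dimension at most $d$, then there is a kernel of order $d$ that $(2^{d+1}\varepsilon^{-d},\varepsilon)$-represents $\mathcal C$ for all $0<\varepsilon\le1$.*

*(ii) No kernel of order $k<d$ can $(B,1/2)$-represent $\mathcal P_d$, however large $B$ is.*

**Proof** (i) For each $t=(t_0,\dots,t_d)\in\mathcal X^{d+1}$, choose a pattern $v(t)\in\{-1,1\}^{d+1}$ that no member of $\mathcal C$ takes on $t$. Such a pattern also exists when $t$ has repeated entries. Put $v_J=\prod_{i\in J}v_i$. Every $c\in\mathcal C$ satisfies $\prod_i(c(t_i)+v_i(t))=0$, that is,

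$$\prod_{i=0}^d c(t_i)=-\sum_{\emptyset\ne J\subset\{0,\dots,d\}}v_J(t)\prod_{i\notin J}c(t_i). \tag{3}$$

Let the seed be a uniformly random nonempty set $J$. Define $\mathcal K(u,J;x)=v_J(t)$, where $t$ is obtained by inserting $x$ into $u$ at position $\min J$.

Take $\psi$ with $\|\psi\|_{L^2(\mu)}\le1$. Multiply (3) by $\prod_i\psi(t_i)$ and integrate against $\mu^{d+1}$. In the term indexed by $J$, the variable $t_{\min J}$ occurs only in $v_J$ and $\psi$, so integrating it first gives $L_\mu^*\psi(u,J)$. The Cauchy–Schwarz inequality yields

$$|\langle\psi,c\rangle|^{d+1}\le\sum_J\int|L_\mu^*\psi(u,J)|\prod_{i=1}^d|\psi(u_i)|\,d\mu^d(u)\le2^{d+1}\|L_\mu^*\psi\|.$$

By duality, the distance from $c$ to the convex set $\{L_\mu g:\|g\|\le B\}$ equals

$$\sup_{\|\psi\|\le1}\big\{\langle\psi,c\rangle-B\|L_\mu^*\psi\|\big\}.$$

For $B=2^{d+1}\varepsilon^{-d}$, this is at most $\sup_{a\ge0}(a-\varepsilon^{-d}a^{d+1})\le\varepsilon$.

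(ii) Fix positive integers $n$ and $R$, and put $Q=(n!)^k$ and $H=\sum_{j=1}^R1/j$. Draw $w$ uniformly from $[n]$, and independently draw $j\in\{\pm1,\dots,\pm R\}$ with probability $1/(2H|j|)$. Let $\mu_p$ be the law of $(w,p(w)+Qj)$. The label of this point is the sign of $j$. Hence $L_{\mu_p}^*c_p(u,r)$ is the average over $w$ of

$$\Delta=\frac1{2H}\sum_{0<|j|\le R}\frac1j\,\mathcal K\big(u,r;(w,p(w)+Qj)\big),\qquad|\Delta|\le1.$$

A $(B,1/2)$-representation gives $1/2\le\langle c_p,L_{\mu_p}g\rangle\le B\|L_{\mu_p}^*c_p\|$. By Jensen's inequality,

$$\frac1{4B^2}\le\mathbb E\Delta^2\quad\text{for every }p, \tag{4}$$

where the expectation is over $w$, $r$ and the landmarks $u_i=(w_i,p(w_i)+Qj_i)$.

We average (4) over polynomials $p$ whose coefficients are independent and uniform on $[T]$. Condition on $w$, $r$ and all $(w_i,j_i)$. Except with probability at most $k/n$, the value $w$ differs from every $w_i$. In that case the polynomial $q(\xi)=\prod_i(\xi-w_i)$ has degree $k<d$, and $D=Q/q(w)$ is an integer.

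Let $S=QR$. For $s\in[S]$, replacing $p$ by $p+sq$ leaves the landmarks unchanged. It changes the law of $p$ by $o(1)$ in total variation as $T\to\infty$, uniformly over the finitely many choices of $s$ and $q$. It turns $\Delta$ into

$$\Delta_s=\frac1{2H}\sum_{0<|j|\le R}\frac{a_{s+Dj}}{j},\qquad\text{where } a_l=\mathcal K\big(u,r;(w,p(w)+lq(w))\big).$$

Only the $3S$ numbers $a_l$ with $-S<l\le2S$ occur here. The partial sums of $\sum_{j\ge1}\sin(j\theta)/j$ are bounded by $2$ in absolute value, so Parseval's identity gives $\sum_{s\in[S]}\Delta_s^2\le(2/H)^2\cdot3S$. Letting $T\to\infty$, we obtain

$$\frac1{4B^2}\le\frac kn+\frac{12}{H^2}.$$

This fails when $n$ and $R$ are large. ■

For two broad families of classes, one landmark can be saved at a cost that is at most logarithmic in $N$.

**Assumption 3** *The set $\mathcal X$ is finite, and one of the following holds:*

*(L) $\mathcal C$ has Littlestone dimension at most $d$;*

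*(A) $\mathcal C$ is contained in an ample class of VC dimension at most $d$.*

For example, any family of sets that pairwise share at most one point satisfies (L) with $d=2$. Every finite restriction of $\mathcal P_d$ satisfies (A), since moving the points into general position embeds it in a maximum class (see Floyd and Warmuth, 1995).

**Theorem 4** *Let Assumption 3 hold and let $0\le k\le d$. There is a kernel of order $k$ that, for all $0<\varepsilon\le1$, $(B,\varepsilon)$-represents $\mathcal C$ with $B\lesssim\varepsilon^{-k}\,\Gamma_{d-k}$. Here*

$$\Gamma_0=1,\qquad \Gamma_1=\begin{cases}1&\text{under (L)},\\ \log(2N)&\text{under (A)},\end{cases}\qquad \Gamma_j=N^{\frac12-\frac1{2j}}\quad(j\ge2).$$

The proof rests on the fact that one random landmark lowers the dimension by one. Fix one of the two cases. Call a nonempty class *$j$-small* if it has Littlestone dimension at most $j$ in case (L), or if it is ample with VC dimension at most $j$ in case (A). Say that $c$ is *$\delta$-close* to a class if $\mu(c\ne c')\le\delta$ for some member $c'$.

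**Proposition 5** *Let $\mathcal D$ be $j$-small with $j\ge1$. There are $(j-1)$-small classes $\mathcal D_*$ and $\mathcal D_x$, $x\in\mathcal X$, with the following property. For all $c\in\mathcal D$, all $\mu$ and all $\delta>0$, either $c$ is $\delta$-close to $\mathcal D_*$, or*

$$\mu\{x:\ c\text{ is }\delta\text{-close to }\mathcal D_x\}\ge\delta.$$

**Proof** In both cases we choose a function $h$ and put $\mathcal D_*=\{h\}$. Any empty class $\mathcal D_x$ below is replaced by $\mathcal D_*$. It suffices to treat $c$ with $\mu(c\ne h)>\delta$.

In case (L), the two subclasses obtained by fixing the label of $x$ cannot both have dimension $j$. We can therefore choose $h(x)$ so that $\mathcal D_x=\{c\in\mathcal D:c(x)\ne h(x)\}$ has dimension at most $j-1$. Then $c\in\mathcal D_x$ whenever $c(x)\ne h(x)$.

In case (A), choose any $h\in\mathcal D$. Let $c^x$ denote $c$ with its value at $x$ flipped, and put

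$$\mathcal D_x=\{c\in\mathcal D:\ c(x)\ne h(x),\ c^x\in\mathcal D\}.$$

This class is ample by Lemma 10. If it shatters a set $S$, then $x\notin S$ and $\mathcal D$ shatters $S\cup\{x\}$. Hence it is $(j-1)$-small. By Lemma 10 again, a path in $\mathcal D$ leads from $c$ to $h$ by flipping the points $a_1,a_2,\dots$ of $\{c\ne h\}$ one at a time. Just before $a_i$ is flipped, the current function lies in $\mathcal D_{a_i}$ and differs from $c$ only on $\{a_1,\dots,a_{i-1}\}$. The points $a_i$ for which this set has measure at most $\delta$ have total measure greater than $\delta$. ■

**Proof [Proof of Theorem 4]** We first show that a $j$-small class $\mathcal D$ has a $(B,0)$-representation of order zero with $B\lesssim\Gamma_j$. For $j=0$ the class has one member, and the claim is immediate.

For $j=1$ in case (L), take $h$ as in the preceding proof. Each $\mathcal D_x$ has at most one member, so the sets $E_c=\{c\ne h\}$, $c\in\mathcal D$, are disjoint. Let the atom be either $h$ or $h\sum_c\sigma_c\mathbf 1_{E_c}$, with equal probabilities, where the $\sigma_c$ are independent random signs. Taking $g=2$ in the first event and $g=-4\sigma_c$ in the second represents $h-2h\mathbf 1_{E_c}=c$.

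In the remaining cases, let $A$ be the matrix with entries $c(x)$. Fix probability vectors $p$ on its rows and $q$ on its columns, and weight all matrices as in Lemma 12. Form $A_\ell$ by replacing each row with a nearest member of a $2^{-\ell}$-cover for the distance $q(c\ne c')$. By Lemma 11 we can arrange $\operatorname{rank}A_\ell\lesssim2^{\ell j}$. The weighted Frobenius norm of $A-A_\ell$ is at most $2\cdot2^{-\ell/2}$. With $L=\lceil j^{-1}\log_2N\rceil$, write

$$A=A_0+\sum_{\ell=1}^L(A_\ell-A_{\ell-1})+(A-A_L).$$

The trace norm is at most the Frobenius norm times the square root of the rank. The weighted trace norm of $A$ is therefore

$$\lesssim\sum_{\ell=0}^L2^{\ell(j-1)/2}+\sqrt{N2^{-L}}\lesssim\Gamma_j.$$

Lemma 12 gives $c(x)=\sum_rw_ra_r(c)b_r(x)$ with $W=\sum_rw_r\lesssim\Gamma_j$. Take $\pi(r)=w_r/W$, the atoms $b_r$, and $g(r)=Wa_r(c)$.

We now add the landmarks. Let $\mathcal D^0$ be $\mathcal C$ in case (L), and its ample superclass in case (A). For $u\in\mathcal X^k$ and $b\in\{0,1\}^k$, define

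$$\mathcal D^i=(\mathcal D^{i-1})_*\ \text{ if }b_i=0,\qquad \mathcal D^i=(\mathcal D^{i-1})_{u_i}\ \text{ if }b_i=1.$$

The kernel uses its seed to draw $b$ uniformly and then to draw an order-zero atom of the $(d-k)$-small class $\mathcal D^k$. It depends on neither $\mu$ nor $\varepsilon$.

Let $k\ge1$, fix $c_0=c$ and $\mu$, and put $\delta=\varepsilon^2/(4k)$. Step $i$ succeeds if some $c_i\in\mathcal D^i$ has $\mu(c_i\ne c_{i-1})\le\delta$, and we then fix such a $c_i$. Given that the earlier steps have succeeded, Proposition 5 shows that this has probability at least $\delta/2$. The event $G$ that all steps succeed thus has probability $P\ge(\delta/2)^k$. On $G$ we have $\|c_k-c\|_{L^2(\mu)}\le2\sqrt{k\delta}=\varepsilon$.

Let $g$ be $P^{-1}\mathbf 1_G$ times the order-zero coefficient of $c_k$. Then $L_\mu g=\mathbb E[c_k\mid G]$ is within $\varepsilon$ of $c$, and $\|g\|\lesssim P^{-1/2}\Gamma_{d-k}\lesssim\varepsilon^{-k}\Gamma_{d-k}$. ■

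## 4. Generalization Bounds of Kernelized Dictionaries

### 4.1 Upper Bounds for KENReg

Write $\operatorname{Exc}=\mathbb E\,\mathcal E(\bar f_{\mathbf z})-\inf_{f\in\operatorname{aco}(\mathcal C)}\mathcal E(f)$. The regression function need not belong to $\operatorname{aco}(\mathcal C)$.

**Theorem 6** *Suppose that a kernel of order $k$ $(B,\varepsilon)$-represents $\mathcal C$, where $0<\varepsilon\le1\le B$. For $\lambda_1=\lambda_2=\varepsilon/B$ and every $\rho$,*

$$\operatorname{Exc}\lesssim\varepsilon+\frac{B^2}m+\frac B\varepsilon\sqrt{\frac{\log(2m)}m}.$$

The bound is of order $\varepsilon$ once $m/\log(2m)\ge B^2\varepsilon^{-4}$. Theorems 2 and 4 therefore give the following.

**Corollary 7** *(i) If $\mathcal C$ has VC dimension at most $d$, then KENReg with a kernel of order $d$ achieves $\operatorname{Exc}\lesssim(\log(2m)/m)^{1/(2d+4)}$ for every $\rho$.*

*(ii) Under Assumption 3, KENReg with a kernel of order $k\le d$ achieves $\operatorname{Exc}\lesssim\varepsilon$ for every $\rho$ once $m/\log(2m)\ge\Gamma_{d-k}^2\,\varepsilon^{-2k-4}$.*

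Classes of infinite VC dimension cannot be learned uniformly over all distributions. Part (i) thus says that every class that can be learned in this sense is learned by KENReg of some finite order.

At order one, the model can be taken exactly as in Feng et al. (2016), with a kernel that need not be symmetric.

**Proposition 8** *Suppose that a kernel of order one $(B,\varepsilon)$-represents $\mathcal C$, where $0<\varepsilon\le1\le B$. There is a random kernel $\mathcal K^\circ:\mathcal X\times\mathcal X\to[-1,1]$, drawn once and independently of the data, such that KENReg with the dictionary $\{\mathcal K^\circ(x_i,\cdot)\}_{i=1}^m$ and $\lambda_1=\lambda_2=\varepsilon^9B^{-6}$ satisfies, for every $\rho$,*

$$\operatorname{Exc}\lesssim\varepsilon+B^6\varepsilon^{-9}\sqrt{\log(2m)/m}.$$

### 4.2 Lower Bounds for All Kernel Machines

Call $\mathcal C$ *hard* for order $k$ and sample size $m$ if the following holds for every kernel of order $k$, bounded or not, deterministic or random. There are $c\in\mathcal C$ and a marginal $\mu$ such that, with probability greater than $1/2$,

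$$\mu\{x:f(x)c(x)\le0\}>\tfrac14\quad\text{for every }f\text{ in the span of the dictionary}. \tag{5}$$

Every kernel machine then has $\mathbb E\|\bar f-c\|_{L^2(\mu)}^2>1/8$, even if it is told $c$ and $\mu$ and may use arbitrarily large coefficients.

**Theorem 9** *(i) Let $k\ge0$ and $k'=\max\{k,1\}$. For all large $N$, some class on $N$ points satisfies both (L) and (A) with $d=k+2$, and is hard for order $k$ whenever $M\le N^{1/(k'+1)}/\log^3N$.*

*(ii) Let $0<\delta<1/2$ and $a=\lceil1/\delta\rceil+3$. For all large $N$, some class on $N$ points has Littlestone dimension at most $a+2\log_2a$, and is hard for order one whenever $m\le N^{1-\delta}/\log^2N$.*

Under either (L) or (A), order $k$ therefore learns every class of dimension $k+1$ from polylogarithmically many examples, and needs polynomially many for some class of dimension $k+2$. Table 1 lists the first cases.

**Table 1:** Sample size needed for expected squared error $1/10$, for the worst class of dimension $d$ and the best kernel machine, up to logarithmic factors in $N$. Under (L), the entries equal to $1$ have no such factors.

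| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Random features ($k=0$) | $1$ | $\sqrt N$ | between $\sqrt N$ and $N^{2/3}$ |
| Kernelized dictionary ($k=1$) | $1$ | $1$ | $\sqrt N$ |

For large Littlestone dimension $d$, Corollary 7(ii) and Theorem 9(ii) show that the exponent of $N$ at order one is $1-(1+o(1))/d$.

### 4.3 Comments on the Generalization Analysis

The usual treatment of sample-dependent hypothesis spaces embeds them in one universal space and assumes a bound on its covering numbers (Wu and Zhou, 2008). Theorem 6 needs no such assumption. The representation is applied to the empirical marginal, and the sample error is controlled by the dictionary of a double sample.

The gain at $d=2$ is out of reach for Mercer kernels with bounded coefficients. Suppose that a Mercer kernel $(B,1/4)$-represents the class of Theorem 9(i) for $k=0$. Then $F=L_\mu g$ has norm at most $B$ in its reproducing kernel Hilbert space. If $W_1,\dots,W_M$ are independent standard Gaussian vectors of that space, then $M^{-1}\sum_j\langle W_j,F\rangle W_j(x)$ has mean $F(x)$ and variance at most $2B^2/M$. The $W_j$ form a dictionary of order zero, so $1/16+2B^2/M\ge1/8$ for $M=\lfloor\sqrt N/\log^3N\rfloor$. Hence $B\gtrsim N^{1/4}/\log^{3/2}N$, whereas Theorem 4 achieves a constant $B$.

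## 5. Comparisons with Related Studies

The closest work is that of Balcan et al. (2008a,b) on similarity functions and that of Ben-David et al. (2002) and Alon et al. (2016) on embeddings. The present results differ from earlier ones in three ways.

- Balcan et al. (2008b) separate similarity functions from Mercer kernels on a class of orthogonal functions, using a number of unlabeled landmarks comparable to the size of the class. Theorem 4 applies to every class of a given dimension. For $d=2$, its landmarks are a constant or polylogarithmic number of training inputs.
- Alon et al. (2016) show that the largest sign rank is bounded in VC dimension one and is about $\sqrt N$ in dimension two. The first row of Table 1 is the counterpart of their result for random features, a setting formalized by Kamath et al. (2020). The second row shows that the threshold for kernel machines lies one dimension higher.
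- The lower bounds for the span of the sample that we know of fix the marginal (Warmuth and Vishwanathan, 2005; Mei et al., 2022). For a fixed marginal, Lemma 11 approximates a class of bounded VC dimension with a bounded number of features. Such arguments therefore cannot give Theorem 9.

Several ingredients come from earlier work. Identity (3) is the relation behind the algebraic proofs of the Sauer–Shelah lemma (Frankl and Pach, 1983; Smolensky, 1997). Weak learning from about $d$ examples goes back to Goldman et al. (1995). Theorem 2(i) can be viewed as a linear and approximate form of sample compression (Moran and Yehudayoff, 2016). The subclasses in Proposition 5 are those of Littlestone's (1988) online algorithm and of the compression scheme of Floyd and Warmuth (1995). The exponent in $\Gamma_j$ is familiar from discrepancy theory (Matoušek, 1995), and double samples were used for data-dependent classes by Cannon et al. (2002). Counting sign patterns is the method of Alon et al. (1985), and our hard classes adapt the projective plane construction of Alon et al. (2016).

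## 6. Conclusion

We have measured the power of a kernelized dictionary by the number of sample points behind each atom. Order $d$ represents every class of VC dimension $d$, and no smaller order does. For Littlestone and ample classes, order $k$ learns every class of dimension $k+1$ at polylogarithmic cost, while some class of dimension $k+2$ defeats every kernel machine of that order.

The kernels are constructed from the class, and we have not optimized the dependence on $\varepsilon$. We also leave open whether order $d-1$ suffices, at polylogarithmic cost, for every class of VC dimension $d$.

## Appendix A. Known Results

**Lemma 10 (Lawrence, 1983; Bandelt et al., 2006)** *Let $\mathcal D$ be an ample class on a finite set. Any $c,c'\in\mathcal D$ are joined by a path in $\mathcal D$ that flips each point of $\{c\ne c'\}$ once and flips no other point. For each $x$, the restriction of $\{c\in\mathcal D:c^x\in\mathcal D\}$ to $\mathcal X\setminus\{x\}$ is ample or empty.*

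**Lemma 11 (Haussler, 1995)** *For every probability measure $q$ and $0<\delta\le1$, a class of VC dimension at most $j$ has a $\delta$-cover of size at most $e(j+1)(2e/\delta)^j$ for the distance $q(c\ne c')$.*

The next lemma combines the trace norm formula for the factorization norm $\gamma_2$ with Grothendieck's inequality.

**Lemma 12 (see Lee et al., 2008; Linial and Shraibman, 2009)** *Every real matrix $A$ can be written as $\sum_rw_ra_rb_r^\top$, with sign vectors $a_r,b_r$ and weights $w_r\ge0$ satisfying*

$$\sum_rw_r\le2\max_{p,q}\big\|\operatorname{diag}(\sqrt p)\,A\operatorname{diag}(\sqrt q)\big\|_{\rm tr}.$$

*The maximum is over probability vectors.*

**Lemma 13 (Warren, 1968; Pollack and Roy, 1993)** *A list of $P$ real polynomials of degree at most two in $v\le P$ variables has at most $(16eP/v)^v$ sign patterns in $\{-,0,+\}^P$.*

## Appendix B. Error Analysis for KENReg

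### Step 1: Bounding the Sample Error

Let $|\mathcal K|\le1$. Comparing with $\boldsymbol\alpha=0$ in (2) gives $\|\boldsymbol\alpha_{\mathbf z}\|_1\le1/\lambda_1$. Add an independent sample $\mathbf z'$, indexed by $m+1,\dots,2m$, and draw seeds for all the new index tuples in $[2m]^k$. For $k=0$, keep the same atoms. Let $\mathcal G$ consist of the clipped combinations of these $2^kM$ atoms with $\ell^1$-norm at most $1/\lambda_1$. Then

$$\mathbb E\big[\mathcal E(\bar f_{\mathbf z})-\mathcal E_{\mathbf z}(\bar f_{\mathbf z})\big]\le\mathbb E\sup_{f\in\mathcal G}\big[\mathcal E_{\mathbf z'}(f)-\mathcal E_{\mathbf z}(f)\big].$$

Exchanging the indices $i$ and $m+i$, in both the data and the seeds, preserves their joint law and the set $\mathcal G$. We may therefore insert independent random signs in the differences of the losses. The clipped loss is $4$-Lipschitz. The contraction principle (Ledoux and Talagrand, 1991) and the sub-Gaussian maximal inequality for $2^{k+1}M$ signed atoms now give

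$$\mathbb E\big[\mathcal E(\bar f_{\mathbf z})-\mathcal E_{\mathbf z}(\bar f_{\mathbf z})\big]\le\frac8{\lambda_1}\sqrt{\frac{2\log(2^{k+1}M)}m}.$$

Clipping does not increase the empirical risk. Hence every vector $\boldsymbol\alpha$, possibly depending on the data and the seeds, satisfies

$$\mathbb E\,\mathcal E(\bar f_{\mathbf z})\le\mathbb E\big[\mathcal E_{\mathbf z}(f_{\boldsymbol\alpha})+\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\alpha\|_2^2\big]+\frac{12}{\lambda_1}\sqrt{\frac{(k+1)\log(2m)}m}. \tag{6}$$

### Step 2: Deriving the Generalization Bound

Fix $f\in\operatorname{aco}(\mathcal C)$, and let $\mu$ be the empirical marginal. Since $\mathcal E_{\mathbf z}(f)\le4$,

$$\mathcal E_{\mathbf z}(F)\le\mathcal E_{\mathbf z}(f)+4\|F-f\|_{L^2(\mu)}+\|F-f\|_{L^2(\mu)}^2\quad\text{for every }F. \tag{7}$$

**Proof [Proof of Theorem 6]** Choose $g$ for $f$ and $\mu$ as in Definition 1, and put $\alpha_I=g(x_I,r_I)/M$. Condition on $\mathbf z$. The average of the point masses at the tuples $x_I$ is $\mu^k$. Thus $f_{\boldsymbol\alpha}(x)$ has mean $L_\mu g(x)$ and variance at most $B^2/M$. Using (7) with $F=L_\mu g$, we get

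$$\mathbb E\,\mathcal E_{\mathbf z}(f_{\boldsymbol\alpha})\le\mathcal E_{\mathbf z}(f)+5\varepsilon+\frac{B^2}M,\qquad\mathbb E\|\boldsymbol\alpha\|_1\le B,\qquad\mathbb E\|\boldsymbol\alpha\|_2^2\le\frac{B^2}M.$$

Substitute these bounds in (6) and take the infimum over $f$. ■

### Step 3: Removing the Seeds

**Proof [Proof of Proposition 8]** Append a random sign to the seed and multiply both $\mathcal K$ and $g$ by it. We may then assume that $\mathbb E_r\mathcal K(u,r;x)=0$. Draw independent seeds $r_u$ for $u\in\mathcal X$, and set

$$\mathcal K^\circ(u,x)=\tfrac12\big(\mathbf 1_{\{u=x\}}+\tau\,\mathcal K(u,r_u;x)\big),\qquad\tau=\varepsilon^5B^{-3}.$$

Condition on $\mathbf z$. Call $u$ *light* if $\mu(u)\le\eta:=\varepsilon^8B^{-4}$, and *heavy* otherwise. There are at most $1/\eta$ heavy points.

If the light points have total mass greater than $\varepsilon^2$, let $\mu'$ be $\mu$ conditioned on them. Choose $g$ for $f$ and $\mu'$, and put $F=L_{\mu'}g$. Otherwise, let $\mu'$, $g$ and $F$ be zero. In both cases

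$$\mu'(u)\le\varepsilon^6B^{-4},\qquad|F|\le B,\qquad\|(F-f)\mathbf 1_{\rm light}\|_{L^2(\mu)}\le\varepsilon.$$

Use one atom for each distinct sample point $u$, with coefficient

$$\alpha_u=\begin{cases}2\mu'(u)g(u,r_u)/\tau,&u\text{ light},\\ 2(f(u)-F(u)),&u\text{ heavy}.\end{cases}$$

At each sample point, $f_{\boldsymbol\alpha}(x)=\alpha_x/2+Z(x)$, where $Z(x)=\frac\tau2\sum_u\alpha_u\mathcal K(u,r_u;x)$. The summands of $Z(x)$ are independent. Its mean is $F(x)$, and its variance is at most

$$\varepsilon^6B^{-2}+4B^2\tau^2/\eta\le5\varepsilon^2.$$

The diagonal terms at the light points satisfy

$$\mathbb E\sum_{x\text{ light}}\mu(x)(\alpha_x/2)^2\le(\varepsilon^6B^{-4})^2B^2\tau^{-2}=\varepsilon^2.$$

Since $f_{\boldsymbol\alpha}-f=(Z-F)+(F-f+\boldsymbol\alpha/2)\mathbf 1_{\rm light}$ on the sample, it follows that $\mathbb E\|f_{\boldsymbol\alpha}-f\|^2_{L^2(\mu)}\le25\varepsilon^2$. Finally,

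$$\mathbb E\|\boldsymbol\alpha\|_1\le\frac{2B}\tau+\frac{4B}\eta\le6B^5\varepsilon^{-8},\qquad\mathbb E\|\boldsymbol\alpha\|_2^2\le\frac{4\varepsilon^6}{B^2\tau^2}+\frac{16B^2}\eta\le20B^6\varepsilon^{-8}.$$

Apply (6) for each realization of $\mathcal K^\circ$, use (7), and take expectations. ■

## Appendix C. Lower Bounds for Kernel Machines

### Step 1: Counting the Learnable Labelings

Let $P_1,\dots,P_n\subset\mathcal X$ be *blocks* of size $s$. A *labeling* is a choice of subsets $A_i\subset P_i$. It defines the class of functions $c_i$ equal to $1$ on $A_i$ and to $-1$ elsewhere. Put $t=\lceil\log s\rceil$. Let $V=NM$ if $k=0$, and $V=N^{k+1}t^k$ if $k\ge1$.

**Proposition 14** *Suppose that $s\to\infty$, $M\log s=o(s)$ and $V=o(ns)$ as $N\to\infty$. Then all but a vanishing fraction of the $2^{ns}$ labelings define a class that is hard for order $k$ and sample size $m$.*

**Proof** Consider a labeling that is not hard, together with a kernel witnessing this. Take the marginal to be uniform on $P_i$. For each $i$, with probability at least $1/2$, the span contains a function $f$ with $fc_i>0$ on at least $3s/4$ points of $P_i$.

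For $k\ge1$, generate the seeds from a table of independent seeds $r(u,j)$. The $j$-th index tuple $I$ with $x_I=u$ uses the entry $r(u,j)$. For $k=0$, the table is the list of $M$ seeds. Use the same table for all blocks.

For large $N$ we have $m\le s$, so the probability that some point is sampled more than $t$ times is at most $s/t!<1/4$. Outside that event, only entries with $j\le t^k$ are used when $k\ge1$. By averaging, we can fix the kernel and the table so that at least $n'=\lceil n/4\rceil$ blocks have a successful sample using only these entries. Choose $n'$ such blocks and one such sample for each.

We count the labelings that admit this description. There are at most $2^ns^{mn}=2^{o(ns)}$ choices of blocks and samples. Once these are fixed, the values $f(x)$, for $x\in P_i$ and the chosen $i$, are $n's$ fixed quadratic polynomials. Their variables are the $V$ kernel values attached to the table and the $n'M$ coefficients. There are $o(ns)$ variables, so Lemma 13 gives $2^{o(ns)}$ sign patterns.

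Given the sign pattern, the labels on each chosen block are determined by a set of at most $s/4$ exceptions. There are at most $2^{0.82s}$ such sets. The other blocks have $2^{(n-n')s}$ labelings. The total is at most $2^{ns-0.18n's+o(ns)}=o(2^{ns})$. ■

### Step 2: Choosing the Blocks

**Proof [Proof of Theorem 9]** The dictionary grows with the sample, so it suffices to consider the largest admissible $m$.

(i) For a prime $q$, put $s=\lfloor q^{1/k'}/\log^2q\rfloor$. By Bertrand's postulate we can choose $q$ with $sq\le N\lesssim sq$. Identify part of $\mathcal X$ with $[s]\times\mathbb F_q$. Let the blocks be the graphs over $[s]$ of the $n=q^{k+2}$ polynomials of degree at most $k+1$. Two blocks share at most $k+1$ points.

For $k\ge1$ we have $V\lesssim(sq)^{k+1}\log^kq\le ns/\log^kq$. Moreover, $N\asymp s^{k'+1}\log^{2k'}q$, so

$$M\lesssim s\,(\log q)^{\frac{2k'}{k'+1}-3}=o(s/\log s).$$

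For $k=0$ this also gives $V\lesssim s^2q=o(ns)$. Proposition 14 provides a hard labeling.

An online learner can predict $-1$ on new points until it has seen $k+2$ positive points, which determine the block and hence the target. This proves (L) with $d=k+2$.

For (A), order $\mathcal X$ and identify each function with its positive set. Let $\mathcal T$ be the family of $(k+2)$-element sets contained in some $A_i$. For each such set, the index $i$ is unique. Let $\mathcal D$ consist of all sets of size at most $k+1$, together with the sets

$$T\cup\{x\in A_i:x<\min T\},\qquad T\in\mathcal T,\ T\subset A_i.$$

Then $\mathcal D$ contains every $A_i$. Each displayed set determines $T$ as its $k+2$ largest elements, so

$$|\mathcal D|=\sum_{j\le k+1}\binom Nj+|\mathcal T|.$$

The class $\mathcal D$ shatters all sets of size at most $k+1$. It shatters a set of size $k+2$ exactly when that set lies in $\mathcal T$. A shattered set of size $k+3$ would lie in some $A_i$. This is impossible, because a member of $\mathcal D$ containing its $k+2$ largest elements also contains its smallest one. Hence $\mathcal D$ has as many members as shattered sets, and its VC dimension is at most $k+2$.

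(ii) Choose $n=\lceil N^{1+2\delta}\rceil$ independent uniform blocks of size $s=\lfloor N^{1-\delta}\rfloor$. A fixed set of $a$ points lies in a given block with probability at most $N^{-\delta a}\le N^{-1-3\delta}$. The probability that some set of $a$ points lies in $a^2$ blocks is therefore at most $N^a(2N^{-\delta})^{a^2}=o(1)$. Fix blocks for which this does not happen.

For any labeling, the online learner above is left with fewer than $a^2$ candidates after $a$ mistakes. Predicting by majority then makes at most $2\log_2a$ further mistakes. Finally, $V=N^2t=o(ns)$ and $m\log s=o(s)$, so Proposition 14 applies with $k=1$. ■
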